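# Sharing Noise Between Unrelated Queries: The Optimal Differential-Privacy Cost of Gaussian Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset loses privacy each time it is queried. Zhao *et al.* showed how to reuse Gaussian noise among requests for the same query, so that only the most accurate request is charged. Different queries are still charged separately. If $\mu_t$ is the largest sensitivity-to-noise ratio requested for query $t$, the total cost is $\epsilon\approx\|\mu\|_2\sqrt{2\ln(1/\delta)}$, and for unrelated queries no jointly Gaussian noise does better. We show that this cost can be lowered by an unbounded factor while every response keeps exactly the same Gaussian distribution. Our online algorithm lets different queries share hidden random radii. Its cost is optimal up to a constant factor, simultaneously for every set of colluding analysts. For $o(\ln(1/\delta))$ scalar queries, we also show that the optimal cost is asymptotic to $\max\{\|\mu\|_\infty\sqrt{2\ln(1/\delta)},\sqrt{2/\pi}\,\|\mu\|_1\}$. In particular, $\sqrt{\pi\ln(1/\delta)}$ unrelated queries can be answered for asymptotically the price of one, and this number is sharp.

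## I. Introduction

Analysts often put many statistical queries to one sensitive dataset, each with its own accuracy requirement. Differential privacy (DP) [2] measures the combined leakage by parameters $(\epsilon,\delta)$, and the data holder must stop answering when a budget is reached. Gaussian noise is a common choice because it gives unbiased answers and exact normal confidence intervals.

Zhao *et al.* [1] save budget by correlating the noise in responses to the same query. Their Theorem 1 finds the best fraction of old noise to reuse, and their Theorem 3 gives the resulting total cost. Let $\mu_t$ be the sensitivity of query type $t$ divided by the smallest standard deviation requested for it. Then all responses together cost as much as one Gaussian mechanism with ratio $\|\mu\|_2$. With $L=\ln(1/\delta)$, this is

$$\epsilon\approx\|\mu\|_2\sqrt{2L}. \tag{1}$$

For one query type, (1) is optimal, since the most accurate response already costs that much. Related work extends this guarantee to every subset of the responses [5]. For several unrelated types, (1) is also optimal among jointly Gaussian noises (Remark 1). To our knowledge, it has remained the best known cost of Gaussian responses.

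However, responses that are individually Gaussian need not be jointly Gaussian. We use this freedom to share noise between queries that have nothing in common, and we determine how much it saves.

**Contributions.** We prove three results.

- First, we give an online algorithm whose responses have the same individual distributions as those of [1]. In its cost, $\sqrt{2L}$ multiplies $\|\mu\|_\infty$ instead of $\|\mu\|_2$, and the remaining terms stay bounded as $\delta\to0$. The bound holds for queries of any dimension and for every subset of the responses (Theorem 1).
- Second, we prove a matching lower bound. It applies even to mechanisms that know all requests in advance and couple their responses in a data-dependent way (Theorem 2).
- Third, for $o(L)$ scalar query types, we find the optimal cost including its leading constant (Theorem 3).

**Table I.** Cost of $k$ scalar query types with a common ratio $\mu_0$, as $\delta\to0$ with the optimal cost held constant.

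| Number of types | Cost in [1], [5] | Optimal cost |
|---|---|---|
| $k\le\sqrt{\pi L}$ | $(1+o(1))\mu_0\sqrt{2kL}$ | $(1+o(1))\mu_0\sqrt{2L}$ |
| $\sqrt{\pi L}\le k=o(L)$ | $(1+o(1))\mu_0\sqrt{2kL}$ | $(1+o(1))\mu_0k\sqrt{2/\pi}$ |
| $k=\Omega(L)$ | $(1+o(1))\mu_0\sqrt{2kL}$ | $\Theta(\mu_0\sqrt{kL})$ |

**Organization.** Section II sets up the problem. Section III gives the algorithms and theorems. Section IV compares them with earlier work, Section V discusses limitations, and Section VI concludes. The longer proofs are in the Appendix.

**Notation.** We assume $\delta\le1/e$, so $L\ge1$, and put $\kappa=\sqrt{2/\pi}$. The Euclidean norm of a noise vector is $|\cdot|$, and $x_+=\max(x,0)$. The standard normal density in any dimension is $\varphi$, and the scalar upper tail is $\bar\Phi$. The symbol $C_\eta$ denotes a constant that depends only on $\eta$ and may change between occurrences.

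## II. Preliminaries

### A. Differential Privacy

**Definition 1** ([2]). A mechanism $M$ is $(\epsilon,\delta)$-DP if $\mathbb P[M(D)\in\mathcal E]\le e^\epsilon\,\mathbb P[M(D')\in\mathcal E]+\delta$ for all neighboring datasets $D,D'$ and all events $\mathcal E$.

Our upper bounds hold for any neighbor relation. Our lower bounds use the addition or removal of one record.

We prove privacy by translating the noise together with a hidden variable.

**Lemma 1.** Let $(\omega,U)$ have density $p$. Suppose that $p(w,u)\le e^\epsilon p(w+\theta,u+v)$ for all $(w,u)$ in a set $\mathcal G$, where $\theta$ and $v$ are fixed. Then for every event $\mathcal E$,

$$\mathbb P[\omega+\theta\in\mathcal E,\ (\omega,U)\in\mathcal G]\le e^\epsilon\,\mathbb P[\omega\in\mathcal E].$$

*Proof.* Integrate the hypothesis over the event on the left and substitute $(w',u')=(w+\theta,u+v)$. ∎

### B. Requests and Gaussian Responses

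There is a finite or countable menu of query types. Type $t$ is a function $Q_t$ with values in $\mathbb R^{d_t}$ such that $|Q_t(D)-Q_t(D')|\le\Delta_t$ for all neighbors, where $\Delta_t>0$. As in [1], no relation between different types is assumed. A *request* is a pair $(t,\sigma)$ with $\sigma>0$.

**Definition 2.** A mechanism has *Gaussian responses* if, for every dataset $D$ and every fixed list of requests, its response to $(t,\sigma)$ has distribution $\mathcal N(Q_t(D),\sigma^2I)$.

Each such response, taken alone, has exactly the accuracy and privacy of the Gaussian mechanism.

The *profile* of a finite set of requests is the vector $\mu$, indexed by the types that occur, in which $\mu_t$ is the largest requested value of $\Delta_t/\sigma$. Let $\epsilon^*(\mu,\delta)$ be the infimum of those $\epsilon$ such that, whatever the queries are, every list with profile $\mu$ can be given Gaussian responses under $(\epsilon,\delta)$-DP. The dimensions $d_t$ are implicit, and the mechanism may know the list in advance.

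The algorithm of [1] has Gaussian responses. Its worst-case privacy loss is $\mathcal N(V/2,V)$ with $V=\|\mu\|_2^2$. Even under the exact conversion to $(\epsilon,\delta)$ [7], its cost is $(1+o(1))\|\mu\|_2\sqrt{2L}$ as $\delta\to0$, provided that $\|\mu\|_2\le1$ and $\ln(1/\|\mu\|_2)=o(L)$.

**Remark 1.** Correlated Gaussian noise does not lower $V$. Keep the most accurate response of each type, scale its coordinates to unit variance, and let $R$ be their correlation matrix. Unrelated queries allow every shift $h$ whose type-$t$ coordinates are $\pm\mu_t/\sqrt{d_t}$, so $R$ must be invertible. Since $(R^{-1})_{ii}\ge1$, the average of $h^\top R^{-1}h$ over the signs is at least $\|\mu\|_2^2$.

### C. Two Tail Bounds

**Lemma 2** (Gaussian concentration [8, Theorem 5.6]). If $N$ is a standard normal vector and $\phi$ is $\lambda$-Lipschitz, then $\mathbb P[\phi(N)>\mathbb E\phi(N)+\lambda x]\le e^{-x^2/2}$ for all $x\ge0$.

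**Lemma 3** (Montgomery-Smith [9]). Define

$$K_{1,2}(a,x)=\inf\{\|a'\|_1+x\|a''\|_2:\ a=a'+a''\}.$$

There is a universal constant $c_0\ge1$ such that, for independent uniform signs $r_i$, every nonzero vector $a$ and every $x>0$,

$$\mathbb P\Big[\sum_i a_ir_i>K_{1,2}(a,x)/c_0\Big]\ge e^{-c_0x^2}/c_0.$$

## III. Scheme Description

### A. A Gaussian Vector with a Hidden Radius

Let $\rho(u)=ue^{-u^2/2}$ for $u>0$. This is the density of the length of a standard normal vector in $\mathbb R^2$. We write the Gaussian distribution in every dimension as a mixture over this one density.

**Lemma 4.** For each $d\ge1$ there are probability densities $q_{d,u}$ on $\mathbb R^d$, $u>0$, with the following properties.

1. For all $z$, $\int_0^\infty q_{d,u}(z)\rho(u)\,du=\varphi(z)$.
2. Whenever $|h|\le v$,
$$q_{d,u}(z)\le e^{3\sqrt d\,|h|+v}\,q_{d,u+v}(z+h).$$

*Proof.* See Appendix A. ∎

The density $q_{d,u}$ is an explicit radial function restricted to the ball of radius $\sqrt d+2+u$. We therefore call $u$ a *radius*.

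### B. Algorithm 1 Based on Sharing Radii

Fix $0<\eta\le1/4$. Put $J=\lceil\eta^{-2}\rceil$ and $s_j=e^{j\eta}$ for $j\in\mathbb Z$. A pair $(t,j)$ is called a *cell*. The server keeps secret independent radii $U_i\sim\rho$, $i\in\mathbb Z$, and draws each one when it is first needed.

**Algorithm 1** (answering a request $(t,\sigma)$).

1. Let $j$ be the least integer with $s_j\ge\Delta_t/\sigma$.
2. Obtain a stored value $Y_{t,j}$.

   **Case 1: the cell $(t,j)$ is new.** Independently given the radii, draw $N_{t,j}\sim\mathcal N(0,I)$ and $W_{t,j,i}\sim q_{d_t,U_i}$ for $j\le i<j+J$. Store
   $$Y_{t,j}=Q_t(D)+\frac{\Delta_t}{s_j}\,\xi_{t,j},\qquad \xi_{t,j}=\sqrt\eta\,N_{t,j}+\sqrt{\frac{1-\eta}{J}}\sum_{i=j}^{j+J-1}W_{t,j,i}.$$

   **Case 2: the cell has been opened before.** Retrieve $Y_{t,j}$ without accessing $D$.
3. Return $Y_{t,j}$ plus fresh $\mathcal N\big(0,(\sigma^2-\Delta_t^2/s_j^2)I\big)$ noise.

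The algorithm does not need to know $\delta$, the number of types, or any future request.

### C. Explaining the Sharing Rule

Consider $k$ scalar noises drawn from $q_{1,U}$ with a common radius $U$. Each is standard normal. Suppose that changing one record shifts each of them by at most $v$. Increasing $U$ by $v$ accommodates all these shifts at once.

By Lemma 4, the conditional densities contribute at most $4kv$ to the privacy loss. The density of $U$ contributes at most $vU+v^2/2$, and $U\le\sqrt{2L}$ with probability $1-\delta$. So the factor $\sqrt{2L}$ is paid once, however large $k$ is.

Algorithm 1 adds two features. Radii are shared only among cells of comparable accuracy, through overlapping windows of $J$ levels. The small independent part $N_{t,j}$ absorbs the shifts when there are very many queries or when their dimension is high.

### D. Analyzing the Total Privacy Cost

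Define

$$K(\mu)=\min_A\bigg\{\sum_{t\in A}\mu_t\sqrt{d_t}+\Big(L\sum_{t\notin A}\mu_t^2\Big)^{1/2}\bigg\}, \tag{2}$$

where $A$ ranges over sets of types. In particular, $K(\mu)\le\sqrt L\,\|\mu\|_2$ and $K(\mu)\le\sum_t\mu_t\sqrt{d_t}$.

**Theorem 1 (Total cost with shared noise).** Algorithm 1 has Gaussian responses. Fix any list of requests, in any order, and any subset of it with profile $\mu$. For every $\delta\le1/e$, the responses to this subset are jointly $(\epsilon,\delta)$-DP with

$$\epsilon=(1+3\eta)\,\|\mu\|_\infty\sqrt{2L}+C_\eta\big(K(\mu)+\|\mu\|_2^2\big). \tag{3}$$

*Proof.* See Appendix B. ∎

For a fixed set of requests, the last term in (3) stays bounded as $\delta\to0$. Thus analysts who pool responses to different queries incur, asymptotically, at most $1+3\eta$ times the cost of their least private response.

The budget can also be tracked with two counters, and this rule remains valid for adaptive analysts.

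**Corollary 1 (Tracking the budget).** Suppose the server refuses every request that would make $\|\mu\|_\infty>a$ or $\sum_t\mu_t\sqrt{d_t}>b$. Then any finite interaction with Algorithm 1 is $(\epsilon,\delta)$-DP with

$$\epsilon=(1+3\eta)\,a\sqrt{2L}+C_\eta(a+a^2+b),$$

even if requests depend on earlier responses.

*Proof.* See Appendix C. ∎

**Remark 2.** The guarantees of [1] and Theorem 1 can be combined. Generate a fraction $\lambda$ of each variance by Algorithm 1 and the rest, independently, by the algorithm of [1]. Both noises are independent of the data. By post-processing, (3) holds with profile $\mu/\sqrt\lambda$, and the guarantee of [1] holds with profile $\mu/\sqrt{1-\lambda}$.

### E. A Matching Lower Bound

Put $\Gamma(\mu)=\|\mu\|_\infty\sqrt L+K(\mu)$. Splitting $\sum_t\mu_t^2$ according to a minimizer in (2) gives

$$\|\mu\|_2^2\le\|\mu\|_\infty K(\mu)+K(\mu)^2/L\le\Gamma(\mu)^2/\sqrt L. \tag{4}$$

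**Theorem 2 (Optimal order of the total cost).** There are universal constants $c,C>0$ such that, for all profiles and dimensions,

$$\epsilon^*(\mu,\delta)\ge c\,\Gamma(\mu)-\|\mu\|_2^2-C\sqrt\delta.$$

Consequently, there are universal constants $c',C'>0$ such that

$$\epsilon^*(\mu,\delta)=\Theta(\Gamma(\mu))\qquad\text{whenever}\qquad C'\sqrt\delta\le\Gamma(\mu)\le c'\sqrt L.$$

Algorithm 1 with $\eta=1/4$ attains this order.

*Proof.* See Appendix D. ∎

This range contains every constant budget once $\delta$ is small. By (4), the saving over (1) in this range is at most of order $L^{1/4}$. A saving of that order occurs for about $\sqrt L$ scalar types with equal ratios.

### F. The Exact Cost for Scalar Queries

For scalar types, define

$$\Gamma_0(\mu)=\max\big\{\|\mu\|_\infty\sqrt{2L},\ \kappa\|\mu\|_1\big\}.$$

The next algorithm takes a budget $B$ and a bound $k$ on the number of types. When a type first appears, it is assigned a cap $\mu_t$, and its requests must satisfy $\Delta_t/\sigma\le\mu_t$.

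**Algorithm 2.**

1. Draw one secret $X>0$ with density proportional to $x\exp\big(-\eta x-(x-k/\eta)_+\big)$.
2. When type $t$ first appears, put $b_t=\mu_t/B$. Independently given $X$, draw $Z_t$ from the flat-topped normal density
$$\frac{\varphi\big((|z|-b_tX)_+\big)}{1+\kappa b_tX}.$$
3. Let $\psi_t$ be the increasing map that carries $\mathcal N(0,1)$ to the unconditional distribution of $Z_t$. Put $\xi_t=\psi_t^{-1}(Z_t)$ and store $Y_t=Q_t(D)+(\Delta_t/\mu_t)\xi_t$.
4. Answer $(t,\sigma)$ with $Y_t$ plus fresh $\mathcal N(0,\sigma^2-\Delta_t^2/\mu_t^2)$ noise.

Step 3 makes the responses exactly Gaussian.

**Theorem 3 (Optimal cost with its constant).** Fix $B>0$ and $0<\eta\le1/4$. Let $\delta\to0$, with at most $k=o(L)$ scalar types.

1. For all sufficiently small $\delta$, Algorithm 2 is $((1+3\eta)B,\delta)$-DP for every fixed choice of caps with $\Gamma_0(\mu)\le B$.
2. If $\Gamma_0(\mu)\to B$, then $\epsilon^*(\mu,\delta)\to B$.

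*Proof.* See Appendix E. ∎

**Corollary 2 (Many queries for the price of one).** Consider a menu of $k\le\sqrt{\pi L}$ scalar types. Any number of requests with $\Delta_t/\sigma\le B/\sqrt{2L}$ can be answered online at total cost $B+o(1)$. A single request at this limit already costs $B-o(1)$. For fixed $\gamma>0$ and $k\ge(1+\gamma)\sqrt{\pi L}$, the worst-case cost is at least $(1+\gamma)B-o(1)$.

*Proof.* Give every type the cap $B/\sqrt{2L}$. Then $\Gamma_0(\mu)=B\max\{1,k/\sqrt{\pi L}\}$. Apply Theorem 3 and let $\eta\to0$ slowly. For the last claim, keep only $\lceil(1+\gamma)\sqrt{\pi L}\rceil$ types. ∎

At $k=\lfloor\sqrt{\pi L}\rfloor$, the algorithm of [1] spends $(1+o(1))(\pi L)^{1/4}B$ on one such request per type.

## IV. Related Work

### A. Comparison with Zhao *et al.* [1]

We use the same queries, response distributions and privacy notion as [1]. That paper optimizes a linear reuse coefficient within each type and keeps different types independent. We optimize over all joint distributions of the responses. Their cost has the optimal order for $\Omega(L)$ types with comparable ratios, but it can exceed the optimum by a factor of order $L^{1/4}$ when there are fewer types. In the squared budget that their ledger records, this factor is of order $\sqrt L$.

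### B. Other Related Work

**Reusing noise for one query.** Gradual release is studied by Koufogiannis *et al.* [3] and, through Brownian motion, by Whitehouse *et al.* [4]. Andersson *et al.* [5] obtain exact marginals and no extra cost for any subset of releases, in any order. Theorem 1 is an asymptotic analogue of their guarantee for different queries. Wang *et al.* [15] treat further noise families. Khoshmehr and Beltran [16] match the offline expenditure for exact reuse in a model where costs add.

**Correlating noise across related queries.** Gaussian covariances can be optimized for given accuracy requirements [17]. Nikolov, Tang and Ullman [18] compute nearly optimal factorizations online, and Nikolov and Tang [19] consider adaptive queries. These methods exploit linear relations among queries. By Remark 1, jointly Gaussian additive noise cannot improve (1) for unrelated queries.

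**Composition.** The optimal composition theorem [6] and the Gaussian privacy filter [20] concern mechanisms that draw fresh randomness at each step. Our responses share secret randomness, so the tightness of those results does not apply.

**Sources of our techniques.** A common random radius underlies the $K$-norm mechanism of Hardt and Talwar [10] and the $\ell_\infty$ mechanism of Steinke and Ullman [11]. Those mechanisms, like the Laplace mechanism, have cost linear in $k$, but their responses are not Gaussian. Mixtures of truncated densities are standard in auxiliary-variable sampling [12]. Geometric grids of privacy levels appear in [14]. The averaging over datasets in our lower bound follows Bhaskara *et al.* [13].

## V. Discussion and Future Work

**Constants.** The savings are asymptotic in $\delta$. We have not optimized $C_\eta$, and we claim no numerical gain at a value such as $\delta=10^{-4}$. The exact constant for $k=\Theta(L)$ remains open.

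**Online optimality.** Algorithm 1 is fully online and has the optimal order. Algorithm 2 has the optimal constant but needs a cap for each type. Corollary 2 supplies these caps when $k\le\sqrt{\pi L}$. We do not know whether the constant $\kappa$ is attainable without caps for larger menus.

**Adaptive requests.** The privacy guarantees in Corollaries 1 and 2 allow adaptive requests, the latter by post-processing of the stored values. The full bound (3) is proved for lists that do not depend on the responses. As in [1], the statement that a response is Gaussian also refers to such lists.

**Secret state.** The stored values and budget counters may be published on a ledger. The radii must remain with the server.

## VI. Conclusion

Sharing noise saves privacy budget even when the queries are unrelated and every response must be exactly Gaussian. The optimal total cost has order $\|\mu\|_\infty\sqrt L+K(\mu)$, and one online algorithm attains this order for all subsets of responses. For $o(L)$ scalar queries and a constant budget, the optimal cost is asymptotic to $\max\{\|\mu\|_\infty\sqrt{2L},\sqrt{2/\pi}\,\|\mu\|_1\}$.

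## Appendix

### A. Proof of Lemma 4

Let $N$ be standard normal in $\mathbb R^d$. Let $F$, $\bar F=1-F$ and $f$ be the distribution function, tail and density of $|N|$. Put $r_0=\sqrt d+2$ and

$$\bar H(r)=e^{-(r-r_0)_+^2/2},\qquad H=1-\bar H,\qquad M=\bar H-\bar F.$$

Thus $H$ is the distribution function of $r_0+U$ for $U\sim\rho$.

We first show that, for $u\ge0$,

$$\max\{\bar F(r_0+u),f(r_0+u)\}\le e^{-(u+2)^2/2}=e^{-2u-2}\,\bar H(r_0+u). \tag{5}$$

The bound on $\bar F$ follows from Lemma 2 and $\mathbb E|N|\le\sqrt d$. The density $f(r)\propto r^{d-1}e^{-r^2/2}$ has its mode at $\sqrt{d-1}$ and satisfies $(\ln f)''\le-1$. Stirling's lower bound for the gamma function gives $\max f\le\sqrt{e/\pi}<1$. These facts give the bound on $f$.

By (5), $M>0$ on $[r_0,\infty)$. On $(0,r_0]$ we have $M=F>0$. Define

$$G(r)=F(r_0)\exp\int_{r_0}^r\frac{f}{M},\qquad g(z)=\varphi(z)\frac{G(|z|)}{M(|z|)},\qquad q_{d,u}(z)=\frac{g(z)\,\mathbf 1[|z|\le r_0+u]}{G(r_0+u)}.$$

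For $r\le r_0$ we have $G=F$, so $g=\varphi$ on that ball. Moreover, $\int_{|z|\le r}g=\int_0^r fG/M=G(r)$. Hence $q_{d,u}$ is a probability density.

*Property 1.* Since $M'=f-H'$, we have $(M/G)'=-H'/G$. Also $M/G\to0$ at infinity, because $M\to0$ and $G$ increases. Therefore

$$\int_0^\infty q_{d,u}(z)\rho(u)\,du=g(z)\int_{|z|}^\infty\frac{H'}{G}=g(z)\frac{M(|z|)}{G(|z|)}=\varphi(z).$$

*Property 2.* The radial derivative of $\ln g$ is $-r+H'/M$. For $r\le r_0$ it equals $-r$. For $r=r_0+u$ it equals $-r_0+u\bar F/M$, and (5) gives

$$0\le u\bar F/M\le u/(e^{2u+2}-1)\le1/2.$$

So $\ln g$ is Lipschitz with constant $r_0\le3\sqrt d$. By (5) again, $(\ln G)'=f/M\le1$ on $[r_0,\infty)$, and hence $G(r_0+u+v)\le e^vG(r_0+u)$. Finally, $|z|\le r_0+u$ implies $|z+h|\le r_0+u+v$. These three facts prove the inequality. ∎

### B. Proof of Theorem 1

**Distribution of a response.** The $J$ vectors $W_{t,j,i}$ of one cell use different radii, so they are independent. Each is standard normal by Lemma 4. Thus $\xi_{t,j}$ is standard normal, and the response has distribution $\mathcal N(Q_t(D),\sigma^2I)$.

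**Translating the noise.** Let $\mathcal S$ be the finite set of cells used by the chosen requests. Their responses are a post-processing of $(Y_{t,j})_{(t,j)\in\mathcal S}$, whose distribution is unaffected by the other requests. Let $\omega$ collect the vectors $N$ and $W$ of these cells, and let $U$ collect the radii they use.

Let $j_t$ be the largest level of type $t$ in $\mathcal S$, so that $\mu_t\le s_{j_t}<e^\eta\mu_t$. We repeatedly use the geometric sums

$$\sum_{j\le j'}s_j\le C_\eta s_{j'},\qquad\sum_{j\le j'}s_j^2\le C_\eta s_{j'}^2.$$

Fix neighbors $D,D'$ and put

$$h_{t,j}=\frac{s_j\,(Q_t(D)-Q_t(D'))}{\Delta_t},\qquad\beta=\frac1{\sqrt{(1-\eta)J}}.$$

Then $|h_{t,j}|\le s_j$. Take a subset $\mathcal W\subseteq\mathcal S$, to be chosen below, and define a translation $\theta$ of $\omega$ as follows.

- For a cell in $\mathcal W$, add $\beta h_{t,j}$ to each of its $J$ vectors $W_{t,j,i}$.
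- For any other cell, add $h_{t,j}/\sqrt\eta$ to $N_{t,j}$.

In both cases $\xi_{t,j}$ increases by $h_{t,j}$. So the values stored on $D$ with noise $\omega$ equal the values stored on $D'$ with noise $\omega+\theta$.

Translate the radius $U_i$ by

$$v_i=\beta\max\{s_j:\ (t,j)\in\mathcal W,\ j\le i<j+J\},$$

where an empty maximum is zero. Let $N$ collect the vectors $N_{t,j}$, and let $\theta_N$ be their translation. Lemma 4 and the inequality $\rho(u)\le e^{uv+v^2/2}\rho(u+v)$ show that the joint density satisfies $p(\omega,U)\le e^\Lambda p(\omega+\theta,U+v)$, where

$$\Lambda=\underbrace{3J\beta\sum_{(t,j)\in\mathcal W}s_j\sqrt{d_t}}_{T_1}+\underbrace{\sum_{(t,j)\in\mathcal S}\ \sum_{i=j}^{j+J-1}v_i}_{T_2}+\frac{|v|^2+|\theta_N|^2}{2}+\sum_iv_iU_i+\langle\theta_N,N\rangle. \tag{6}$$

**The translation of the radii.** Let $j^*=\max_tj_t$. Then

$$v_i\le\bar v_i:=\beta\min(s_i,s_{j^*})\,\mathbf 1[i<j^*+J].$$

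Hence $\sum_i\bar v_i\le C_\eta\|\mu\|_\infty$, and

$$|\bar v|^2=\beta^2s_{j^*}^2\Big(J+\frac1{e^{2\eta}-1}\Big)\le e^{2\eta}\,\frac{1+\eta/2}{1-\eta}\,\|\mu\|_\infty^2\le(1+3\eta)^2\|\mu\|_\infty^2. \tag{7}$$

**The choice of $\mathcal W$.** Write $K=K(\mu)$, and let $A$ attain the minimum in (2). Let $j_0$ be the largest integer such that more than $L$ types have $j_t\ge j_0$. If there are at most $L$ types, put $j_0=-\infty$ and $s_{j_0}=0$. Choose

$$\mathcal W=\{(t,j)\in\mathcal S:\ t\in A,\ j\ge j_0+J\}.$$

Then $T_1\le C_\eta\sum_{t\in A}\mu_t\sqrt{d_t}\le C_\eta K$.

If $v_i>0$, then $i\ge j_0+J$, so every cell using $U_i$ has level greater than $j_0$. The types of these cells lie in $T=\{t:j_t>j_0\}$, and $|T|\le L$. For a cell $(t,j)$ using $U_i$, we have $v_i\le\beta s_i\le C_\eta s_j$. The Cauchy–Schwarz inequality on $T\setminus A$ now gives

$$T_2\le C_\eta\sum_{t\in T}\mu_t\le C_\eta K.$$

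To bound $\theta_N$, put $\Sigma=\sum_t\min(s_{j_t},s_{j_0})^2$. A cell outside $\mathcal W$ has $t\notin A$ or $j<j_0+J$. Therefore

$$|\theta_N|^2\le C_\eta\Big(\sum_{t\notin A}\mu_t^2+\Sigma\Big).$$

The definition of $j_0$ gives $s_{j_0}\le\sqrt{\Sigma/L}$. Hence

$$\Sigma\le s_{j_0}\sum_{t\in A}s_{j_t}+\sqrt\Sigma\,\Big(\sum_{t\notin A}s_{j_t}^2\Big)^{1/2}\le e^\eta K\sqrt{\Sigma/L}.$$

It follows that $\sqrt{L\Sigma}\le e^\eta K$, and so $\sqrt L\,|\theta_N|\le C_\eta K$. Summing over all cells also gives $|v|^2+|\theta_N|^2\le C_\eta\|\mu\|_2^2$.

**The random part of (6).** Represent $U_i$ as $|\zeta_i|$, with independent standard normal $\zeta_i\in\mathbb R^2$. The last two terms of (6) form a function of $(\zeta,N)$ with Lipschitz constant at most $|v|+|\theta_N|$. Its mean is $\sqrt{\pi/2}\sum_iv_i$, which is at most $C_\eta K$ because $\|\mu\|_\infty\le K$.

By Lemma 2, with probability at least $1-\delta$,

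$$\Lambda\le\sqrt{2L}\,|v|+C_\eta\big(K+\|\mu\|_2^2\big).$$

Now (7) and Lemma 1 prove (3). ∎

### C. Proof of Corollary 1

Imagine that all radii and all cell noises are drawn in advance. Define $\bar v$ as in Appendix B, with $j^*$ the least integer such that $s_{j^*}\ge a$. Then $|\bar v|\le(1+3\eta)a$ and $\sum_i\bar v_i\le C_\eta a$. Lemma 2, applied to finite partial sums, shows that the event

$$\mathcal G=\Big\{\sum_i\bar v_iU_i\le\sqrt{\pi/2}\sum_i\bar v_i+\sqrt{2L}\,|\bar v|\Big\}$$

has probability at least $1-\delta$.

Let $\mathcal S$ be any finite set of cells that the server may open, and take $\mathcal W=\mathcal S$ in (6). Then $\theta_N=0$, $v_i\le\bar v_i$ and $T_1+T_2\le C_\eta b$. So $\Lambda\le\epsilon$ on $\mathcal G$.

For a set $\mathcal E$ of transcripts, let $\mathcal E_{\mathcal S}$ be the event that the interaction opens exactly $\mathcal S$ and its transcript lies in $\mathcal E$. This event is determined by the values stored in $\mathcal S$ and by independent coins. Conditioning on those coins and applying Lemma 1 gives

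$$\mathbb P_D[\mathcal E_{\mathcal S}\cap\mathcal G]\le e^\epsilon\,\mathbb P_{D'}[\mathcal E_{\mathcal S}].$$

Sum over the countably many sets $\mathcal S$ and add $\mathbb P[\mathcal G^c]\le\delta$. ∎

### D. Proof of Theorem 2

Let a record be a tuple $(x_t)_t$ with $x_t\in\{\pm\Delta_t/\sqrt{d_t}\}^{d_t}$, and let $Q_t(D)$ be the sum of $x_t$ over the records of $D$. Consider any $(\epsilon,\delta)$-DP mechanism with Gaussian responses for these queries. Keep only the most accurate response of each type, and divide it by its standard deviation.

Let $a$ be the vector that has $d_t$ entries equal to $\mu_t/\sqrt{d_t}$ for each $t$. Then $\|a\|_2=\|\mu\|_2$. For every choice of signs $r$, adding a suitable record shifts the true normalized answers by $h=(a_ir_i)_i$.

**Lemma 5.** For independent uniform signs $r_i$ and every $\tau>0$,

$$\mathbb E\Big(\frac{\kappa}{\sqrt{1+\tau^2}}\sum_ia_ir_i-\epsilon-\frac{\|\mu\|_2^2}{2\tau^2}\Big)_+\le\delta. \tag{8}$$

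Moreover, for every $x>0$,

$$\epsilon\ge\|\mu\|_\infty x-\|\mu\|_\infty^2/2-\delta/\bar\Phi(x). \tag{9}$$

*Proof.* Draw the multiplicity of each possible record independently and uniformly from $\{0,\dots,n-1\}$. Let $Z$ be the normalized error of the mechanism on this random dataset. Each coordinate of $Z$ is standard normal.

Adding a fixed record changes the distribution of the dataset by $1/n$ in total variation. Averaging the DP inequality therefore gives, for every $h$ as above,

$$\mathbb P[Z+h\in\mathcal E]\le e^\epsilon\,\mathbb P[Z\in\mathcal E]+\delta+1/n.$$

The inequality persists when independent $\mathcal N(0,\tau^2I)$ noise is added to $Z$. Let $p$ be the smooth positive density of this sum, and put $S=-\nabla\ln p$. The function $p(z)e^{|z|^2/(2\tau^2)}$ is a Laplace transform, so it is log-convex. Hence

$$\ln\frac{p(z-h)}{p(z)}\ge\langle h,S(z)\rangle-\frac{|h|^2}{2\tau^2}.$$

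Put $\epsilon'=\epsilon+\|\mu\|_2^2/(2\tau^2)$. Since $(e^y-e^\epsilon)_+\ge(y-\epsilon)_+$,

$$\mathbb E_p\big(\langle h,S\rangle-\epsilon'\big)_+\le\int\big(p(z-h)-e^\epsilon p(z)\big)_+\,dz\le\delta+1/n.$$

Averaging over the signs gives $\mathbb E_p\Psi(S)\le\delta+1/n$, where

$$\Psi(s)=\mathbb E_r\Big(\sum_ia_ir_is_i-\epsilon'\Big)_+.$$

This function is convex and even in each coordinate, so it is nondecreasing on the positive orthant. Jensen's inequality gives $\mathbb E_p\Psi(S)\ge\Psi\big((\mathbb E_p|S_i|)_i\big)$.

The $i$th marginal $p_i$ of $p$ is the $\mathcal N(0,1+\tau^2)$ density. Thus

$$\mathbb E_p|S_i|=\int|\partial_ip|\ge\int|p_i'|=2p_i(0)=\frac{\kappa}{\sqrt{1+\tau^2}}.$$

Letting $n\to\infty$ proves (8).

For (9), consider only the response with ratio $m=\|\mu\|_\infty$. Its likelihood ratio between neighbors is distributed as $e^{mN-m^2/2}$, with $N$ standard normal. Therefore

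$$\delta\ge\mathbb E\big(e^{mN-m^2/2}-e^\epsilon\big)_+\ge\bar\Phi(x)\,(mx-m^2/2-\epsilon).\qquad∎$$

We next check that $K(\mu)\le2K_{1,2}(a,\sqrt L)$. Given $a=a'+a''$, average each summand within the block of each type. This increases neither norm. It yields $\mu=\mu'+\mu''$ with

$$\|a'\|_1=\sum_t|\mu_t'|\sqrt{d_t},\qquad\|a''\|_2=\|\mu''\|_2.$$

Taking $A=\{t:|\mu_t'|\ge\mu_t/2\}$ in (2) proves the claim.

Apply Lemma 3 with $x^2=L/(2c_0)$. Since $K_{1,2}(a,x)\ge(2c_0)^{-1/2}K_{1,2}(a,\sqrt L)$, there is a universal $c_1>0$ such that

$$\mathbb P\Big[\sum_ia_ir_i>c_1K(\mu)\Big]\ge\sqrt\delta/c_0.$$

Then (8) with $\tau=1$ gives

$$\epsilon\ge\frac{\kappa c_1}{\sqrt2}K(\mu)-\frac{\|\mu\|_2^2}{2}-c_0\sqrt\delta.$$

There is also a universal $c_2>0$ with $\bar\Phi(x)\ge c_2e^{-x^2}$ for all $x\ge0$. So (9) with $x=\sqrt{L/2}$ gives

$$\epsilon\ge\|\mu\|_\infty\sqrt{L/2}-\frac{\|\mu\|_2^2}{2}-\frac{\sqrt\delta}{c_2}.$$

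Averaging the last two inequalities proves the lower bound. In the stated range, with $c'$ small and $C'$ large, (4) shows that the subtracted terms total at most $c\,\Gamma(\mu)/2$. Theorem 1 and (4) give the matching upper bound. ∎

### E. Proof of Theorem 3

All limits are taken as $L\to\infty$, uniformly over the admissible caps. The condition $\Gamma_0(\mu)\le B$ says that

$$b_t\le1/\sqrt{2L},\qquad\kappa\sum_tb_t\le1.$$

In Steps 1 and 2 we fix a type and omit its index.

**Step 1: the distribution of $Z$.** Let $q$ be the density of $Z$. It is even, positive and continuously differentiable. Put

$$\ell(z)=\ln\frac{q(z)}{\varphi(z)}=\ln\mathbb E\,\frac{\exp\big(z^2/2-(|z|-bX)_+^2/2\big)}{1+\kappa bX}.$$

The exponent is convex in $z$ and lies between $0$ and $bX|z|$. Thus $\ell$ is convex, and

$$-\kappa b\,\mathbb EX\le\ell(z)\le\ln\mathbb Ee^{b|z|X}.$$

The joint density of $(Z,X)$ is log-concave, because $x/(1+\kappa bx)$ is concave and $(|z|-bx)_+^2$ is jointly convex. Marginals of log-concave densities are log-concave [21], so $q$ is log-concave.

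The variable $X$ is stochastically smaller than a gamma variable with shape $2$ and rate $\eta$, since the ratio of their densities is nonincreasing. Hence $\mathbb EX\le2/\eta$, and

$$\ln\mathbb Ee^{\lambda X}\le4\lambda/\eta\qquad(0\le\lambda\le\eta/2).$$

Using $x-k/\eta\le(x-k/\eta)_+\le x$ in the density of $X$ also gives

$$\mathbb Ee^{\lambda X}\le e^{k/\eta}\big(2(1+\eta)/\eta\big)^2\qquad(0\le\lambda\le1+\eta/2).$$

The first bound shows that $|\ell(z)|\le C_\eta(1+|z|)/\sqrt L$ for $|z|\le(\eta/2)\sqrt{2L}$. The second shows that $|\ell(z)|=o(L)$ for $|z|\le(1+\eta/2)\sqrt{2L}$, because $k=o(L)$. So $\ell(z)=o(1+z^2)$ throughout the larger interval.

For $z\ge0$, the derivative $\ell'(z)$ is nonnegative and is at most the slope of the chord from $z$ to $z+\eta(1+z)/10$. Consequently,

$$\ell(z)=o(1+z^2),\qquad\ell'(z)=o(1+|z|)\qquad\text{for }|z|\le(1+\eta/4)\sqrt{2L}. \tag{10}$$

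**Step 2: the map $\psi$.** Put $y_*=(1+\eta/8)\sqrt{2L}$. We claim that

$$\sup_{|y|\le y_*}\Big(|\psi'(y)-1|+|(\ln\psi')'(y)|\Big)=o(1). \tag{11}$$

Let $m(z)=-q'(z)/q(z)=z-\ell'(z)$, and let $\bar F$ be the upper tail of $q$. Differentiating $\bar F(\psi(y))=\bar\Phi(y)$ gives

$$\psi'(y)=\frac{\varphi(y)}{q(\psi(y))},\qquad(\ln\psi')'(y)=m(\psi(y))\,\psi'(y)-y. \tag{12}$$

By symmetry and passage to subsequences, it suffices to consider points $y\in[0,y_*]$ that either stay bounded or tend to infinity.

In the bounded case, (10) gives $q\to\varphi$ and $m(z)\to z$ uniformly on compact sets. Thus $\psi(y)-y\to0$, and (12) proves the claim.

Now let $y\to\infty$. Log-concavity of $q$ and convexity of $\ell$ give $m(z)\le m(z+w)\le m(z)+w$ for $w\ge0$. Since

$$\frac{\bar F(z)}{q(z)}=\int_0^\infty\exp\Big(-\int_z^{z+w}m\Big)\,dw,$$

we obtain, whenever $m(z)>0$,

$$\frac1{m(z)}-\frac1{m(z)^3}\le\frac{\bar F(z)}{q(z)}\le\frac1{m(z)}. \tag{13}$$

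The same bounds hold for $\bar\Phi/\varphi$, with $m(z)$ replaced by $z$.

By (10) and (13), $m(z)\sim z$ and $-\ln\bar F(z)\sim z^2/2$ as $z\to\infty$ within the range of (10). Applying this at $z=(1\pm\gamma)y$, for arbitrarily small fixed $\gamma>0$, shows that $\psi(y)\sim y$. Now (12) and (13) give

$$\psi'(y)=\frac{y}{m(\psi(y))}\big(1+O(y^{-2})\big).$$

Hence $\psi'(y)\to1$ and $(\ln\psi')'(y)=O(1/y)$. This proves (11).

**Step 3: privacy.** Let $\nu$ be the density of $X$. The joint density of the noises $\xi_t$ and $X$ is

$$p(y,x)=\nu(x)\prod_t\frac{\varphi\big((|\psi_t(y_t)|-b_tx)_+\big)}{1+\kappa b_tx}\,\psi_t'(y_t).$$

Passing to a neighboring dataset corresponds to a translation $h$ with $|h_t|\le\mu_t$, and $\mu_t\le1$ for large $L$. Let $\mathcal G=\{\|y\|_\infty\le y_*-1\}$. Each $\xi_t$ is standard normal, so the complement of $\mathcal G$ has probability at most $2ke^{-(y_*-1)^2/2}$. This is at most $\delta$ for large $L$.

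By (11), there is a number $v=(1+o(1))B$ such that, on $\mathcal G$ and for all $t$,

$$|\psi_t(y_t+h_t)-\psi_t(y_t)|\le b_tv.$$

So no factor $\varphi(\cdot)$ decreases when $(y,x)$ is replaced by $(y+h,x+v)$. Using (11) also for the factors $\psi_t'$, we get

$$\ln\frac{p(y,x)}{p(y+h,x+v)}\le\int_x^{x+v}\Big(-(\ln\nu)'(w)+\sum_t\frac{\kappa b_t}{1+\kappa b_tw}\Big)\,dw+o(1)\|\mu\|_1.$$

For $w<k/\eta$, the integrand is at most $\eta+\kappa\sum_tb_t\le1+\eta$. For $w>k/\eta$, it is at most $1+\eta+k/w\le1+2\eta$. Since $\|\mu\|_1\le B/\kappa$, the right side is at most $(1+3\eta)B$ for large $L$. Lemma 1 and post-processing prove part 1.

**Step 4: optimality.** Suppose that $\Gamma_0(\mu)\to B$. Part 1, applied with budgets slightly larger than $B$ and arbitrarily small $\eta$, gives $\limsup\epsilon^*\le B$.

For the reverse inequality, note that $\|\mu\|_2^2\le\|\mu\|_\infty\|\mu\|_1\to0$. In (8), all signs are positive with probability at least $2^{-k}$. Hence

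$$\epsilon^*\ge\frac{\kappa\|\mu\|_1}{\sqrt{1+\tau^2}}-\frac{\|\mu\|_2^2}{2\tau^2}-2^k\delta=\frac{\kappa\|\mu\|_1}{\sqrt{1+\tau^2}}-o(1)$$

for each fixed $\tau\in(0,1)$. Taking $x=(1-\tau)\sqrt{2L}$ in (9) gives

$$\epsilon^*\ge(1-\tau)\|\mu\|_\infty\sqrt{2L}-o(1).$$

Taking the larger of these two bounds and letting $\tau\to0$ yields $\liminf\epsilon^*\ge B$. This proves part 2. ∎
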